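# How Many Rounds Does Noisy Zero-Order Convex Optimization Need under Higher-Order Smoothness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function on $\mathbb R^d$ with smoothness of order $\beta>2$ from noisy function values. Lobanov, Bashirov and Gasnikov reach accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ sequential rounds, and their round count stops improving once the batch size is of order $d$. We reduce the number of rounds to $\tilde O(\varepsilon^{-2/(3\beta-2)})$, which is optimal. The noise-dominated number of oracle calls keeps its dependence on $\varepsilon$ and gains a term with a higher power of $d$. We prove that this power is necessary. More precisely, for every $\beta>2$ and $s\ge2$, the best dimension-free round complexity with $O_\varepsilon(d^s)$ calls is $\tilde\Theta(\varepsilon^{-2/(3\nu-2)})$, where $\nu=\min\{\beta,\,2\lfloor (s+1)/2\rfloor\}$.

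## 1 Introduction

A zero-order method sees only noisy values of the objective. When evaluations can run in parallel, it is judged by the number $N$ of sequential rounds (iterations), the total number $T$ of oracle calls, and the noise level $\Delta$ that it tolerates. For convex functions with smoothness of order $\beta$, the main theorem of Lobanov, Bashirov and Gasnikov [1] gives
$$N=O(\varepsilon^{-1/2}),\qquad T=O\big(d\,\varepsilon^{-1/2}+d^2\Delta^2\varepsilon^{-2-\frac2{\beta-1}}\big).\tag{1}$$
Here smoothness improves $T$ but not $N$. We determine when it can improve $N$, and by how much.

### 1.1 Our contribution

- We give a method with $N=\tilde O(\varepsilon^{-2/(3\beta-2)})$ in the setting of [1]. For $\beta=3$ the exponent drops from $1/2$ to $2/7$. The additional noise term in $T$ is of lower order in $1/\varepsilon$ than the one in (1), but of higher order in $d$ (Theorem 4.2).
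- For constant $\Delta$ and $d$ polynomially smaller than $\varepsilon^{-3/2-2/(\beta-1)}$, the method needs polynomially fewer rounds than (1) with the same number of calls, up to logarithms.
- We prove matching lower bounds for every power of $d$ in the budget (Theorem 4.3 and Corollary 4.4). The resulting trade-off is shown below. It continues until $N$ reaches $\varepsilon^{-2/(3\beta-2)}$.

| $T=O_\varepsilon(d^s)$ | $2\le s<3$ | $3\le s<5$ | $5\le s<7$ | $\cdots$ |
|---|---|---|---|---|
| Optimal $N$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/5}$ | $\varepsilon^{-1/8}$ | $\cdots$ |

### 1.2 Related works

**Oracle complexity.** Kernel estimators go back to Polyak and Tsybakov [2] and were developed in [3, 4]. Loginov et al. [5], extending [6], place the number of calls for our class between $\min\{d^{5/2}\varepsilon^{-2},d^2\varepsilon^{-2-2/\beta}\}$ and $d^2\min\{\varepsilon^{-2-2/(\beta-1)},\varepsilon^{-3}\}$. They also show that rate-optimal methods for strongly convex functions need $\Omega(\log d)$ rounds.

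**Iteration complexity.** With exact derivatives, the exponent $2/(3\beta-2)$ is that of optimal tensor methods [7, 8]. Lower bounds appear in [9] and, for randomized parallel methods, in [10]. Inexact derivatives are treated in [11]. Methods that use fewer derivatives than the function has are studied in [12, 13]. The exponents in the table are therefore familiar. What is new, to our knowledge, is the number of noisy values at which each becomes attainable.

**Lower bounds for adaptive measurements.** Hiding a signal in a Gaussian matrix and bounding the information gained per round is an idea of [14, 15]. We apply it to a chain of tensors. Round lower bounds for quadratics with batches of gradients appear in [16, Lemma A.9]. They do not apply directly here, since $O(d^2)$ exact values already determine a quadratic.

### 1.3 Paper organization

Section 2 states the problem. Section 3 gives an accelerated method for an inexact local model. Section 4 builds that model from noisy values and presents the main results. Sections 5 and 6 discuss and conclude. The remaining proofs are in the appendix.

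## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(x,\varrho)$ for a closed ball. For a symmetric $j$-linear form, $\|D\|=\sup_{|s|=1}|D[s]^j|$. By Banach's theorem this equals the multilinear norm. Positive constants $c,C$ depend only on $\beta$. The symbols $\tilde O,\tilde\Theta$ hide such constants and powers of $\log(1/\varepsilon)$, but no function of $d$.

We consider the problem $f^*=\min_{x\in\mathbb R^d}f(x)$.

### 2.1 Assumptions on the objective function

**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer $x^*$ has $|x^*|\le R$.

**Assumption 2.** Let $\beta>2$ and $l=\lceil\beta\rceil-1$. The function $f$ is $l$ times differentiable, and for all $x,z$,
$$\Big|f(x+z)-\sum_{j=0}^l\tfrac1{j!}D^jf(x)[z]^j\Big|\le L_\beta|z|^\beta .$$

We take $L=L_\beta=R=1$. For the upper bounds in the general case, rescale $x$ and divide $\varepsilon$ and $\Delta$ by $\max\{LR^2,L_\beta R^\beta\}$.

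### 2.2 Assumptions on the oracle

In each round the method chooses a batch size from the past, draws fresh randomness, and submits points $x_t$. It receives $\tilde f(x_t)=f(x_t)+\xi_t$.

**Assumption 3.** Conditionally on the past, the noise vector of a round is independent of the fresh randomness of that round, and $\mathbb E\xi_t^2\le\Delta^2$.

This is the noise model of [1], as formalized in [5]. The noise may have nonzero mean and may be dependent within a round. A method is *$\varepsilon$-accurate* if $\mathbb Ef(\hat x)-f^*\le\varepsilon$ whenever Assumptions 1–3 hold.

### 2.3 The main idea

By convexity, the second difference
$$S_u(s)=f(u+s)+f(u-s)-2f(u)$$
bounds the error of linearizing $f$ at $u$. For highly smooth $f$ it is also comparable to that error, up to a small remainder. Its expansion contains only even derivatives, and a derivative of order $p$ costs $O_\varepsilon(d^{p+1})$ noisy values. This explains the thresholds $d^3,d^5,\dots$. Below each threshold, a hard polynomial of degree $p$ can be concealed by a small random polynomial.

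## 3 Acceleration with an Inexact Even-Order Model

### 3.1 Background

We combine three known devices. The outer loop is an accelerated proximal method with a preset schedule, whose inner work is charged to the step lengths, as in [8]. The inner loop is iterative refinement in the spirit of [17]. The bias of the proximal point is reduced by randomized multilevel estimation, as in [18].

Fix an integer $K\ge4$ and $\mu\in(0,1]$. Put
$$r=K^{-3/2},\qquad \ell=\log(K/\mu),\qquad J=\lceil\log_2K\rceil .$$

**Definition (model oracle).** Given a point $u$ and a tolerance $e$, the oracle returns a vector $g$ and a continuous function $\hat S$ such that
$$|g-\nabla f(u)|\le e,\qquad |\hat S(s)-S_u(s)|\le\mu|s|^2\quad\text{for }|s|\le r.\tag{2}$$
The errors may depend arbitrarily on the past.

### 3.2 The accelerated method

Given $y$ and $\lambda$, the procedure $\mathrm{Solve}(x,\varrho,\theta)$ starts at $u=x$. It repeats the following step $\lceil C_0\ell\varrho/r\rceil$ times and returns $u$. Call the oracle at $u$ with $e=c_0\mu r\theta$, and replace $u$ by $u+s$, where $s$ minimizes
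$$m(s)=\langle g+\lambda(u-y),s\rangle+\hat S(s)+2\lambda|s|^2$$
subject to $|s|\le r$ and $u+s\in B(x,\varrho)$.

**Algorithm 1.** Let $x_0=z_0=0$ and $A_k=(1-1/K)^{-k}$. Let $n$ be the largest index with $A_n\le K^2/(4\mu)$. For $k=0,\dots,n-1$:

1. Set $y=(1-\frac1K)x_k+\frac1Kz_k$ and $\lambda=K^2/(4A_{k+1})$.
2. For $\varrho=r,2r,4r,\dots$, compute $u=\mathrm{Solve}(y,\varrho,1)$, until $|u-y|\le\varrho/2$.
3. While $\varrho>r$, halve $\varrho$ and set $u\leftarrow\mathrm{Solve}(u,\varrho,1)$. Then put $x_{k+1}=u_0=u$.
4. For $j=1,\dots,J$, toss a fresh fair coin. On tails leave this loop. On heads compute $u_j=\mathrm{Solve}(u_0,r,2^{-j/2})$. Let $\tau\ge0$ be the last index computed.
5. Put $\hat y=u_0+\sum_{j=1}^\tau2^j(u_j-u_{j-1})$. Let $z_{k+1}$ be the projection of $z_k-\frac K4(y-\hat y)$ onto $B(0,1)$.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $r^{\beta-2}\le\mu$. For suitable constants $c_0,C_0$,
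$$\mathbb Ef(x_n)-f^*\le C\ell^3\mu/K^2 .$$
For $0\le j\le J$, the expected number of oracle calls with tolerance $c_0\mu r2^{-j/2}$ is at most $C2^{-j}K\ell^3$. All calls are made in $B(0,C)$, and $|x_n|\le4$.

Thus the most accurate gradients are needed only rarely, which preserves the leading term of (1). The proof is in Appendix B.

## 4 Main Results

### 4.1 Derivative approximation

**Lemma 4.1.** Let $1\le j\le l$, $|u|\le C$ and $\eta,\pi\in(0,1/2]$. With probability at least $1-\pi$, conditionally on the past, one can estimate $D^jf(u)$ within $\eta$ in norm. This takes $O(\log\frac1\eta\,\log\frac1{\eta\pi})$ rounds, each with
$$O\big(d^j+d^{j+1}\Delta^2\eta^{-2\beta/(\beta-j)}\big)$$
calls.

*Proof.* By A.1, the zero form has error at most $C$. It suffices to turn an estimate $D_0$ with error at most $6\delta$ into one with error at most $3\delta$, and to repeat this $O(\log\frac1\eta)$ times.

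Put $E=D^jf(u)-D_0$. Define $h$ by $h^{\beta-j}=c\delta$, and let $\sigma=h/\sqrt d$. Choose weights with $\sum_{i=0}^lw_i\,i^m=\mathbf 1\{m=j\}$ for $0\le m\le l$. Set
$$\Psi(g)=\sigma^{-j}\sum_iw_if(u+i\sigma g)-\tfrac1{j!}D_0[g]^j=\tfrac1{j!}E[g]^j+\sigma^{-j}\sum_iw_i\mathcal R(i\sigma g),$$
where $\mathcal R$ is the Taylor remainder at $u$.

Let $g,g'$ be independent standard Gaussian vectors, and let $H_j$ be the monic Hermite polynomial. For a unit vector $s$, consider
$$Y(s)=\big(\Psi(g)-\Psi(g')\big)H_j(\langle g,s\rangle).$$
Gaussian integration by parts and A.1 give
$$\mathbb EY(s)=\mathbb E\,D^j\Psi(g)[s]^j=E[s]^j+O(h^{\beta-j}).$$
Also $|\nabla\Psi(g)|\le C\delta|g|^{j-1}+C\sigma^{\beta-j}|g|^{\beta-1}$. Hence (P1) in Appendix A and the Cauchy–Schwarz inequality give $\mathbb EY(s)^2\le Cd^{j-1}\delta^2$.

Noisy values add a term $\zeta H_j(\langle g,s\rangle)$ with $\mathbb E\zeta^2\le V:=C\Delta^2d^jh^{-2j}$. Conditionally on the noise, this term has mean zero.

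We use directional medians of means, as in [19]. In one round, draw $M=\lceil Cd\rceil$ groups of $b=\lceil C(d^{j-1}+V/\delta^2)\rceil$ samples. With probability at least $0.9$, the overall average of $\zeta^2$ is at most $10V$. Condition on such noise. The groups are then independent, and in at least $90\%$ of them the average of $\zeta^2$ is at most $100V$.

By Chebyshev's inequality, each such group mean is within $\delta/4$ of $E[s]^j$ with probability at least $0.9$. By Hoeffding's inequality, the median of all group means has this accuracy with probability at least $1-e^{-cM}$.

Take a union bound over a $\frac1{2j}$-net of the sphere with at most $(1+4j)^d$ points. Let $\hat E$ be a symmetric form that minimizes the largest deviation from the medians on the net. The norm of a symmetric form is at most twice its largest absolute value on this net. Thus $\|\hat E-E\|\le\delta$ with probability at least $0.8$.

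Repeat this in $O(\log\frac1{\eta\pi})$ successive rounds. By Azuma's inequality, more than half of the estimates are accurate, except with probability at most $c\eta\pi$. Choose one that lies within $2\delta$ of more than half of them, and add it to $D_0$. The resulting error is at most $3\delta$. ∎

### 4.2 The zero-order method

**Theorem 4.2 (upper bound).** Let Assumptions 1–3 hold and $\varepsilon\le1/2$. Let $p$ be even with $2\le p<\beta$, and put $\nu=\min\{\beta,p+2\}$. For every
$$\varepsilon^{-2/(3\nu-2)}\le N_0\le\varepsilon^{-1/2}$$
there is an $\varepsilon$-accurate method with
$$\boxed{N=\tilde O(N_0),\qquad T=\tilde O\left(d^pN_0+\frac{d^2\Delta^2}{\varepsilon^{2+\frac2{\beta-1}}}+\frac{d^{p+1}\Delta^2N_0}{(\varepsilon N_0^2)^{\frac{2\beta}{\beta-2}}}\right).}$$
With $p=0$ and $N_0=\varepsilon^{-1/2}$, the same method recovers (1) up to logarithms.

The last term decreases in $N_0$ and never exceeds $d^{p+1}\Delta^2\varepsilon^{-2-6/(3\beta-2)}$. It is therefore of lower order in $1/\varepsilon$ than the middle term. The largest admissible $p$ gives $N=\tilde O(\varepsilon^{-2/(3\beta-2)})$.

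For constant $\Delta$, take $p=2$ and an admissible $N_0=\varepsilon^{-1/2+\gamma}$. The budget is then that of (1), up to logarithms, whenever
$$d\le\varepsilon^{-\frac32-\frac2{\beta-1}+\gamma\frac{3\beta+2}{\beta-2}} .$$

*Proof.* Put $\mu=\varepsilon N_0^2\le1$ and $K=\lceil C_1N_0\log^{3/2}(1/\varepsilon)\rceil$. The lower bound on $N_0$ says that $\mu\ge N_0^{-3(\nu-2)/2}$. For large $C_1$, the ratio $r^{\nu-2}/\mu$ is therefore below any prescribed constant, and the error in Theorem 3.1 is at most $\varepsilon/40$.

**The model.** For $j=2,4,\dots,p$, use Lemma 4.1 to find $\hat D_j$ within $\frac14\mu^{(\beta-j)/(\beta-2)}$ of $D^jf(u)$. Put
$$\hat S(s)=\sum_{j=2,4,\dots,p}\tfrac2{j!}\hat D_j[s]^j .$$
Since $r\le\mu^{1/(\beta-2)}$, the estimation errors contribute at most $\frac12\mu|s|^2$ for $|s|\le r$. Odd Taylor terms cancel in $S_u$, so by A.1 the truncation error is at most $C|s|^\nu\le\frac12\mu|s|^2$. Thus $\hat S$ satisfies (2). For $p=0$ we have $\mu=1$, and $\hat S=0$ suffices. The gradient is also estimated by Lemma 4.1.

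**The cost.** Each model call takes $\tilde O(1)$ rounds. Building $\hat S$ costs $\tilde O(d^p+d^{p+1}\Delta^2\mu^{-2\beta/(\beta-2)})$ values. By Theorem 3.1, the expected cost of all gradients is
$$\tilde O\Big(\sum_{j=0}^J2^{-j}K\big[d+d^2\Delta^2(\mu r2^{-j/2})^{-\frac{2\beta}{\beta-1}}\big]\Big)=\tilde O\Big(dK+d^2\Delta^2(\mu/K^2)^{-\frac{2\beta}{\beta-1}}\Big).$$
Here we used $K\le2^J\le2K$. Since $\mu/K^2=\tilde\Theta(\varepsilon)$, the stated bounds hold in expectation when all estimates are accurate.

**Failures and deterministic budgets.** Couple the run with an ideal run in which the first inaccurate estimate and all later ones are replaced by exact values. Theorem 3.1 applies to the ideal run.

Abort the real run if its number of model calls or function values would exceed ten times the corresponding expected bound. Choose $\pi$ so that the total probability of an inaccurate estimate is at most $0.1$. By Markov's inequality, the run returns an $\varepsilon/4$-optimal point with conditional probability at least $0.6$. Replace an aborted output, or one outside $B(0,4)$, by $0$.

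Perform $O(\log\frac1\varepsilon)$ runs. To evaluate a candidate $x$, draw a random sign $\varsigma$ and compute
$$\varsigma\big(\tilde f(\tfrac{1+\varsigma}2x)-\tilde f(\tfrac{1-\varsigma}2x)\big)=f(x)-f(0)+\varsigma(\xi_1-\xi_2).$$
Average $O(1+\Delta^2/\varepsilon^2)$ such values with independent signs, and take a median over $O(\log\frac1\varepsilon)$ rounds. Return the candidate with the smallest estimate. It is $\varepsilon/2$-optimal except with probability $\varepsilon/25$, and its error never exceeds $25/2$. ∎

### 4.3 Optimality

**Theorem 4.3 (lower bounds).** Let $\varepsilon\le\varepsilon_0(\beta)$, and let the noise be i.i.d. $\mathcal N(0,\Delta^2)$ with $\Delta>0$. Every $\varepsilon$-accurate method with at most $N$ rounds and $T$ calls satisfies
$$\boxed{N\ge c\,\varepsilon^{-2/(3\nu-2)}}$$
in each of the following cases:

- (a) $\nu\in[2,\beta]$ is even, $d\ge e^{1/\varepsilon}$ and $T\le e^{-1/\varepsilon}\Delta^2d^{\nu+1}$;
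- (b) $\nu=2$, $d\ge\varepsilon^{-9}$ and $T\le\varepsilon^{17}\Delta^2d^3/\log d$;
- (c) $\nu\in[2,\beta]$ is even, $d\ge\varepsilon^{-9}$ and $T\le\varepsilon^3\Delta^2d^\nu$;
- (d) $\nu=\beta$, $d\ge\varepsilon^{-9}$ and $T\le e^{\sqrt d}$.

Part (a) locates all the thresholds. Part (b) shows that the first threshold already holds in polynomial dimension. Part (d) is essentially known [9, 10] and is included for completeness. The proof is in Appendix C.

**Corollary 4.4.** Fix $\Delta>0$ and $s\ge2$. Let $N_s(\varepsilon)$ be the least $N$ with the following property: for some $C_\varepsilon$ and every $d$, there is an $\varepsilon$-accurate method with $N$ rounds and at most $C_\varepsilon d^s$ calls. Then
$$N_s(\varepsilon)=\tilde\Theta\big(\varepsilon^{-2/(3\nu-2)}\big),\qquad\nu=\min\{\beta,\ 2\lfloor(s+1)/2\rfloor\}.$$

*Proof.* For the upper bound, apply Theorem 4.2 with the largest even $p<\nu$, for which $p+1\le s$. For the lower bound, let $d\to\infty$. If $\nu=\beta$, use part (d). Otherwise $\nu$ is even and $s<\nu+1$, so part (a) applies. ∎

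## 5 Discussion and Further Work

At constant noise, the round count in (1) is optimal for its budget once $d$ exceeds a fixed power of $1/\varepsilon$, by part (b). It is not optimal in moderate dimension or with a larger budget. Parts (a)–(c) depend on $T/\Delta^2$, so they also limit the noise level compatible with given $N$ and $T$.

The results have three limitations.

- They do not improve the exponent $2+2/(\beta-1)$ in the number of calls.
- They count oracle calls and rounds only. We do not claim polynomial running time for fitting or minimizing the model.
- Part (a) needs exponentially large $d$. For $\nu\ge4$ and budgets between $d^\nu$ and $d^{\nu+1}$, it does not exclude faster methods whose round count has a factor $\log d$.

The factors depending on $\varepsilon$ in Theorem 4.3 have not been optimized.

## 6 Conclusion

Higher-order smoothness reduces the round complexity of noisy zero-order convex optimization from $\varepsilon^{-1/2}$ to $\varepsilon^{-2/(3\beta-2)}$, up to logarithms. For dimension-free round bounds, the improvement occurs in steps, at budgets $d^3,d^5,d^7,\dots$, and each of these thresholds is necessary.

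## Appendix A. Auxiliary Facts and Results

### A.1 Derivative bounds

The coefficients of a univariate polynomial of degree at most $l$ are bounded by $C$ times its maximum absolute value on $[-1,1]$. We apply this along lines twice.

The Taylor polynomial at $x$, minus its affine part, is bounded by $3/2$ on $B(x,1)$. Hence $\|D^jf\|\le C$ for $2\le j\le l$.

The Taylor polynomials at $x$ and $y$ differ by at most $C|x-y|^\beta$ on $B(x,|x-y|)$. Hence $\|D^lf(x)-D^lf(y)\|\le C|x-y|^{\beta-l}$. It follows that the Taylor remainder satisfies $\|D^m\mathcal R(z)\|\le C|z|^{\beta-m}$ for $0\le m\le l$.

### A.2 The second difference

Let $B_u(w)=f(u+w)-f(u)-\langle\nabla f(u),w\rangle$. Then
$$B_u(w)\le S_u(w),\qquad S_u(tw)\le Ct^2\big(B_u(w)+|w|^\beta\big)\quad(0\le t\le1).\tag{3}$$

The first inequality holds because $S_u(w)=B_u(w)+B_u(-w)$. For the second, let $\psi(t)=f(u+tw)$. By A.1, on $[-1,1]$ the function $\psi''\ge0$ is within $C|w|^\beta$ of a polynomial $P$ of degree at most $l-2$. Thus
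$$\int_0^1(1-t)|P(t)|\,dt\le B_u(w)+C|w|^\beta .$$
Equivalence of norms on polynomials gives $\max_{[-1,1]}\psi''\le C(B_u(w)+|w|^\beta)$. Integrating twice proves (3).

### A.3 Probabilistic inequalities

We use the following standard results [20, 21, 22].

- **(P1)** For independent standard Gaussian vectors $g,g'$ and $\Psi\in C^1$, we have $\mathbb E|\Psi(g)-\Psi(g')|^4\le C\,\mathbb E|\nabla\Psi(g)|^4$.
- **(P2)** If $v$ is uniform on a product of unit spheres of $\mathbb R^{d'}$, $d'\ge3$, and $F$ is $\Lambda$-Lipschitz, then $\mathbb E\exp(cd'(F-\mathbb EF)^2/\Lambda^2)\le2$.
- **(P3)** A centered Gaussian symmetric $d\times d$ matrix satisfies $\mathbb E\|Z\|\le(2\|\mathbb EZ^2\|\log2d)^{1/2}$.
- **(P4)** A GOE matrix $G$ is a centered Gaussian symmetric matrix with covariance $\frac2d\,\mathrm{Id}$ for the Frobenius inner product. It satisfies $\mathbb P(\|G\|>2+t)\le2e^{-dt^2/4}$.

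Suppose the $\Lambda$-Lipschitz function $F_H$ in (P2) depends on a random variable $H$. Let $\bar F_H$ be its mean under the uniform law. The Donsker–Varadhan inequality gives
$$\mathbb E\big(F_H(v)-\bar F_H\big)^2\le C\Lambda^2\big(1+I(v;H)\big)/d',\tag{4}$$
where $I$ denotes mutual information.

## Appendix B. Proof of Theorem 3.1

In iteration $k$, let $\phi(u)=f(u)+\frac\lambda2|u-y|^2$, let $y^\circ$ be its minimizer, and put $s_k=|y-y^\circ|$. Note that $\lambda\ge\mu$, $n\le2K\ell$ and $A_n\ge K^2/(8\mu)$.

**Lemma B.1.** Let $\varrho\ge r$, $(2K)^{-1}\le\theta^2\le1$ and $|x-y^\circ|\le6$. Let $\bar u$ minimize $\phi$ on $B(x,\varrho)$. Then $u=\mathrm{Solve}(x,\varrho,\theta)$ satisfies
$$\phi(u)-\phi(\bar u)\le\lambda\theta^2\varrho^2/32,\qquad|u-\bar u|\le\theta\varrho/4 .$$

*Proof.* Use (2), the first inequality in (3), and $e|s|\le\frac\lambda2|s|^2+\frac{e^2}{2\lambda}$. For $|s|\le r$ they give
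$$\phi(u+s)-\phi(u)-\frac{e^2}{2\lambda}\le m(s)\le\langle\nabla\phi(u),s\rangle+S_u(s)+\frac72\lambda|s|^2+\frac{e^2}{2\lambda}.$$
Put $\alpha=r/(2\varrho)$ and $w=\alpha(\bar u-u)$. Then $tw$ is feasible for $0\le t\le1$, and $|w|^\beta\le\lambda|w|^2$. By (3), for a small constant $t$,
$$S_u(tw)+\tfrac72\lambda t^2|w|^2\le t\big(B_u(w)+\tfrac\lambda2|w|^2\big).$$
Therefore $m(tw)\le t(\phi(u+w)-\phi(u))+e^2/(2\lambda)$. By convexity, one step changes the gap $\Gamma=\phi(u)-\phi(\bar u)$ to at most
$$(1-t\alpha)\Gamma+e^2/\lambda .$$

The initial gap is at most $18(1+\lambda)\le36\lambda/\mu$. For large $C_0$, its contribution at the end is at most $\lambda\theta^2r^2/64$. For small $c_0$, the accumulated error $e^2/(\lambda t\alpha)$ is at most $\lambda\theta^2\varrho^2/64$. Strong convexity gives the distance bound. ∎

**The inner loops.** Assume inductively that $|x_k-x^*|\le3$. Then $|y-x^*|\le3$. Firm nonexpansiveness of the proximal map gives $s_k\le3$ and $|y^\circ-x^*|\le|y-x^*|$.

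By Lemma B.1, step 2 stops once $\varrho\ge4s_k$, so its last radius is at most $\max\{r,8s_k\}\le24$. When it stops, $\bar u$ is interior to the ball and hence equals $y^\circ$. Every ball in steps 3 and 4 therefore contains $y^\circ$, and its center is within distance $6$ of $y^\circ$. Thus
$$\phi(x_{k+1})\le\phi(y^\circ)+\lambda r^2/32,\qquad|u_j-y^\circ|\le2^{-j/2}r/4.\tag{5}$$
In particular, $|x_{k+1}-x^*|\le3(1-\frac1K)+\frac2K+\frac r4\le3$. This closes the induction and proves the boundedness claims.

**The multilevel estimate.** Put $\omega_j=2^j\mathbf 1\{\tau\ge j\}$, so that $\omega_{J+1}=0$. Summation by parts gives
$$\hat y-y^\circ=\sum_{j=0}^J(\omega_j-\omega_{j+1})(u_j-y^\circ),$$
where terms with $j>\tau$ are zero.

Let $\mathbb E_k$ denote expectation conditional on the start of the iteration. Terms with $j<J$ have mean zero, since the next coin is tossed after $u_j$ is computed. Moreover $|\omega_j-\omega_{j+1}|=\omega_j$, $\mathbb E_k\omega_j=1$ and $\mathbb E_k\omega_j^2=2^j$. By (5),
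$$|\mathbb E_k\hat y-y^\circ|\le K^{-2},\qquad\mathbb E_k|\hat y-y^\circ|^2\le(J+1)^2r^2.\tag{6}$$

**The potential.** Let $\Phi_k=A_k(f(x_k)-f^*)+\frac12|z_k-x^*|^2$, so that $\Phi_0\le1$. We have $\nabla f(y^\circ)=\lambda(y-y^\circ)$. Apply convexity at $y^\circ$ to $x_k$ and $x^*$, with weights $A_k$ and $A_{k+1}/K$. This gives
$$A_{k+1}(f(y^\circ)-f^*)\le A_k(f(x_k)-f^*)-\tfrac{K^2}4s_k^2+\tfrac K4\langle y-y^\circ,z_k-x^*\rangle .$$
By (5), $A_{k+1}(f(x_{k+1})-f(y^\circ))\le\frac{K^2}8s_k^2+K^2r^2$. The update of $z_k$ gives
$$\tfrac12|z_{k+1}-x^*|^2\le\tfrac12|z_k-x^*|^2-\tfrac K4\langle y-\hat y,z_k-x^*\rangle+\tfrac{K^2}{16}\big(s_k^2+|\hat y-y^\circ|^2\big).$$
Add these three inequalities, and use (6), $|z_k-x^*|\le2$ and $r^2=K^{-3}$. The result is
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\tfrac{K^2}{16}s_k^2+C\ell^2/K .$$
Hence $\mathbb E\Phi_n+\frac{K^2}{16}\mathbb E\sum_ks_k^2\le C\ell^3$, which proves the error bound.

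The Cauchy–Schwarz inequality now gives $\mathbb E\sum_ks_k/r\le CK\ell^2$. Steps 2 and 3 make $O(\ell(1+s_k/r))$ calls. Level $j\ge1$ is reached with probability $2^{-j}$ and makes $O(\ell)$ calls. Summing over $k$ proves the call bounds. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Reduction to a bounded domain

Call $\varphi$ on $B(0,3)$ *admissible* if it is convex, attains its minimum in $B(0,1)$, and has its derivatives of orders $0,\dots,l$ and the $(\beta-l)$-Hölder constant of $D^l\varphi$ bounded by a fixed $C$.

Take a smooth radial cutoff $\chi\in[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. Let $\Omega(x)=\Omega_0(|x|)$, where $\Omega_0$ is smooth and convex, vanishes on $[0,1]$, and has $\Omega_0''=1$ on $[3/2,\infty)$. For $|x|\ge2$ we have $\nabla^2\Omega\succeq I/4$ and $\Omega\ge1/8$. Each derivative of $\Omega$ of order at least two is bounded independently of $d$.

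For large $C'$ and small $c'$, the function $f=c'(\chi\varphi+C'\Omega)$ therefore satisfies Assumptions 1 and 2. It has minimum $c'\min\varphi$, dominates $c'\varphi$ on $B(0,2)$, and is at least $f(0)$ outside that ball.

A noisy value of $f$ can be simulated from a noisy value of $\varphi$ by rescaling, adding the known term, and adding Gaussian noise. An output outside $B(0,2)$ can be replaced by $0$. So we may assume that the method queries $\varphi$ in $B(0,3)$, outputs $\hat x\in B(0,2)$, and has expected error at most $\varepsilon/c'$.

Let $N=\lfloor c_1\varepsilon^{-2/(3\nu-2)}\rfloor$ with $c_1$ small. We may assume that $N$ is large and $100(N+2)\le\varepsilon^{-1/2}$. It suffices to construct a random $\varphi$ such that, for every deterministic $N$-round method, with probability at least $1/2$,
$$\varphi\text{ is admissible and }\ \varphi(\hat x)-\min\varphi\ge cN^{-(3\nu-2)/2},\tag{7}$$
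where $c$ does not depend on $c_1$.

### C.2 The chain: parts (c) and (d)

We use a chain of the type in [9]. Let $n=2(N+1)$, $h=\frac12n^{-3/2}$ and $d'=\lfloor d/n\rfloor$. Draw independent uniform unit vectors $v_1,\dots,v_n$ in disjoint coordinate blocks of size $d'$. Put $v_{n+1}=0$, $a_i=v_i-v_{i+1}$ and
$$\varphi_0(x)=\sum_{i=1}^n\psi(\langle a_i,x\rangle)-\psi'(h)\langle v_1,x\rangle .$$
We take $\psi(t)=t^\nu$ in parts (a) and (c), and $\psi(t)=(t-h/2)_+^\beta$ in part (d).

Since $\sum_ia_i=v_1$, a minimizer is $x^\circ=h\sum_i(n+1-i)v_i$, and $|x^\circ|\le1/2$. The bound $\sum_i\langle a_i,s\rangle^2\le4|s|^2$ gives the derivative bounds, so $\varphi_0$ is admissible.

The gap at $x$ is the sum of the nonnegative numbers $\psi(t_i)-\psi(h)-\psi'(h)(t_i-h)$, where $t_i=\langle a_i,x\rangle$. Consequently,
$$\langle a_i,\hat x\rangle\le h/2\ \text{ for all }i\ge N+2\quad\Longrightarrow\quad\varphi_0(\hat x)-\varphi_0(x^\circ)\ge cnh^\nu.\tag{8}$$

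Consider a reference experiment in which round $j$ omits all summands $\psi(\langle a_i,x\rangle)$ with $i>j$. Its queries in round $j$ are independent of $v_{j+1},\dots,v_n$. Its output is independent of $v_{N+2},\dots,v_n$.

By (P2), each omitted inner product is sub-Gaussian with variance proxy $C/d'$. The same holds for the inner products in (8). Since $d'h^2\ge c\varepsilon^2d$, the premise of (8) holds with probability at least $0.9$ in this experiment.

In part (c), the Kullback–Leibler divergence of the reference experiment from the true one is at most
$$CTn^2(d')^{-\nu}/\Delta^2\le Cn^{\nu+2}\varepsilon^3\le C\varepsilon .$$
In part (d), the two experiments can be coupled to agree except with probability at most $2Tn\,e^{-c\varepsilon^2d}$. In both cases the total variation distance is below $0.1$ for small $\varepsilon$. This proves (7).

### C.3 Concealing the chain: part (a)

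Let $W$ be an independent tensor of order $\nu$ with i.i.d. $\mathcal N(0,1/d)$ entries. A net argument bounds its multilinear norm by $C$ with probability at least $0.99$. Put
$$\varphi=\varphi_0+\kappa q,\qquad q(x)=\langle W,x^{\otimes\nu}\rangle+C_2|x|^2,\qquad\kappa=c_2h^\nu .$$
For large $C_2$, on this event $q$ is convex on $B(0,3)$ and lies between $\frac12C_2|x|^2$ and $\frac32C_2|x|^2$ there. A minimizer $x$ of $\varphi$ has $q(x)\le q(x^\circ)$, so $|x|<1$. Thus $\varphi$ is admissible. For small $c_2$, the premise of (8) still implies (7).

Let $\mathcal H_j$ be the transcript of the first $j$ rounds, and define
$$I_j=I(v_{j+2},\dots,v_n;\ \mathcal H_j\mid v_1,\dots,v_{j+1}),\qquad I_0=0 .$$
Given all $v_i$, compare the law of $\mathcal H_j$, averaged over $W$, with the law obtained by deleting the tensor
$$A=\sum_{i>j}a_i^{\otimes\nu}$$
from the objective. The latter law depends only on $v_1,\dots,v_{j+1}$. So the expected divergence between the two laws bounds $I_j$.

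Let $X$ have rows $x_t^{\otimes\nu}$, for the queries of the first $j$ rounds. For fixed queries, both observation vectors are Gaussian with covariance $\Delta^2I+\frac{\kappa^2}dXX^\top$, and their means differ by $XA$. Their divergence is $F^2/2$, where
$$F^2=\langle A,\mathcal KA\rangle,\qquad\mathcal K=X^\top\Big(\Delta^2I+\frac{\kappa^2}dXX^\top\Big)^{-1}X .$$
For adaptive queries, the conditional law of each observation is the same as for the realized fixed design. Its variance and the difference between the two conditional means depend on the past only through the queries. The chain rule therefore gives $I_j\le\frac12\mathbb EF^2$.

The matrix $\mathcal K$ is determined by $\mathcal H_{j-1}$ and satisfies
$$\mathcal K\preceq\Delta^{-2}X^\top X,\qquad\mathcal K\preceq(d/\kappa^2)I .$$
Fix $\mathcal K$ and regard $F$ as a function of $(v_{j+1},\dots,v_n)$. The first inequality bounds its second moment under the uniform law by $CTn^2(d')^{-\nu}/\Delta^2$. The second bounds its Lipschitz constant by $C\sqrt{nd}/\kappa$, regardless of $T$.

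By independence of the $v_i$, we have $I(v_{j+1},\dots,v_n;\mathcal H_{j-1})\le I_{j-1}$. Thus (4) gives
$$I_j\le\frac{CTn^{\nu+2}}{\Delta^2d^\nu}+\frac{Cn^2}{\kappa^2}(1+I_{j-1}).$$
Since $\kappa^{-2}\le Cn^{3\nu}$, it follows that $1+I_N\le n^{Cn}\big(1+T/(\Delta^2d^\nu)\big)$.

Apply (4) once more, now to the inner products with the output:
$$\sum_{i\ge N+2}\mathbb E\langle a_i,\hat x\rangle^2\le\frac{Cn(1+I_N)}{d'}\le n^{Cn}\Big(\frac1d+\frac T{\Delta^2d^{\nu+1}}\Big)\le2n^{Cn}e^{-1/\varepsilon}.$$
As $n\le\varepsilon^{-1/2}$, this is at most $h^2/400$ for small $\varepsilon$. By Markov's inequality, the premise of (8) holds with probability at least $0.99$. This proves (7).

### C.4 A random quadratic: part (b)

Let $G$ be a GOE matrix and $w_1$ a fixed unit vector. Put
$$n=N+2,\quad a=100n,\quad m=a^2,\quad\rho=1-1/a,\quad\eta=\rho+\rho^{-1}-2\in[a^{-2},2a^{-2}].$$
Define
$$H=(2+\eta)I-G,\qquad b=a^{-1/2}w_1,\qquad\varphi(x)=\tfrac12x^\top Hx-\langle b,x\rangle .$$
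The hypotheses give $d\ge a^{18}$ and $T\le a^{-34}\Delta^2d^3/\log d$. We build approximate Lanczos vectors of $G$ and show that the output is orthogonal to the later ones.

**Step 1: reveal the heavily queried directions.** Let $k=\lceil d/a^{14}\rceil$. Let $B_j$ be the sum of $x_tx_t^\top$ over round $j$, with $B_j=0$ for $j>N$.

Start from $V_0=\{0\}$. For $j\le m$, let $V_j$ be spanned by $V_{j-1}$, by $w_j$, and by the eigenvectors of $B_j$ with eigenvalue above $9T/k$. Also include $\hat x$ in $V_{N+1}$. Let $P_j$ project onto $V_j$, and put
$$Q_j=I-P_j,\qquad w_{j+1}=Q_jGw_j/|Q_jGw_j| .$$
The denominator is nonzero almost surely, and the $w_j$ are orthonormal. Since $\sum_j\operatorname{tr}B_j\le9T$,
$$\dim V_j\le D:=k+m+1,\qquad\Big\|Q_j\sum_{i\le j}B_iQ_j\Big\|\le9NT/k.\tag{9}$$

Let $\mathcal F_j$ be generated by $GP_1,\dots,GP_j$ and the observations of the first $j$ rounds. Then $V_j$ and $w_j$ are $\mathcal F_{j-1}$-measurable.

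**Step 2: the remaining block is nearly fresh.** All information consists of adaptively chosen linear measurements of $G$. Given $\mathcal F_j$, the block $G_j=Q_jGQ_j$ is therefore Gaussian on the symmetric matrices on $V_j^\perp$. Denote its mean by $M_j$. Its covariance is
$$\Sigma_j=\Big(\tfrac d2\,\mathrm{Id}+\mathcal I_j\Big)^{-1},\qquad\mathcal I_j=\frac1{4\Delta^2}\sum_tX_t\otimes X_t,\qquad X_t=Q_jx_tx_t^\top Q_j,$$
where the sum runs over the first $j$ rounds. In particular, $\frac2d\,\mathrm{Id}-\Sigma_j\preceq\frac4{d^2}\mathcal I_j$.

A centered Gaussian matrix $Z$ with covariance at most $\frac2d\,\mathrm{Id}-\Sigma_j$ thus satisfies $\mathbb EZ^2\preceq(d\Delta)^{-2}\sum_tX_t^2$. By (9) and (P3),
$$\mathbb E\|Z\|\le\gamma:=C\sqrt{\frac{NT\log d}{k\,d^2\Delta^2}}\le Ca^{-9}.$$

Given $\mathcal F_{j-1}$, the increment $M_j-Q_jM_{j-1}Q_j$ is such a matrix, because its covariance is $\operatorname{Cov}(G_j\mid\mathcal F_{j-1})-\Sigma_j$. Hence $\mathbb E\|M_j\|\le j\gamma$.

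Add to $G_j-M_j$ a conditionally independent centered Gaussian matrix with covariance $\frac2d\,\mathrm{Id}-\Sigma_j$, and call the sum $\Gamma_j$. Given $\mathcal F_j$, it is distributed as the compression of a fresh GOE matrix to $V_j^\perp$. Moreover,
$$\mathbb E\|G_j-\Gamma_j\|\le(j+1)\gamma.\tag{10}$$

**Step 3: a three-term recurrence.** Put $\delta=m\gamma+\sqrt{D/d}\le Ca^{-7}$. Given $\mathcal F_{j-1}$, the vector $\zeta_j=Q_j\Gamma_{j-1}w_j$ has law $\mathcal N(0,Q_j/d)$. Define
$$\hat G=G-G_{j-1}+\Gamma_{j-1},\qquad P'=P_j-w_jw_j^\top .$$
The matrix $P'\hat GQ_j$ is conditionally independent of $\zeta_j$. Indeed, its rows in $V_{j-1}$ are $\mathcal F_{j-1}$-measurable, and its other rows use different entries of $\Gamma_{j-1}$.

Each of the following quantities therefore has expectation at most $C\delta$:
$$\|G-\hat G\|,\qquad\big||\zeta_j|-1\big|,\qquad|(Q_{j-1}-Q_j)\Gamma_{j-1}w_j|,\qquad|P'\hat G\zeta_j| .$$
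The first bound is (10). The next two are Gaussian moment computations. The last follows from $\|P'\hat GQ_j\|_F\le\sqrt D\,\|\hat G\|$ and $\mathbb E\|\hat G\|\le C$.

By Markov's inequality and (P4), with probability at least $0.9$ all these quantities are at most $Cm\delta\le Ca^{-5}$ for every $j\le m$, and $\|G\|\le2+\eta/2$. We work on this event.

The first three bounds show that $Q_{j-1}Gw_j$, $Q_jGw_j$ and $\zeta_j$ are within $Ca^{-5}$ of $w_{j+1}$. The fourth then gives $|P'Gw_{j+1}|\le Ca^{-5}$. Also $\langle w_j,Gw_{j+1}\rangle=|Q_jGw_j|=1+O(a^{-5})$. Thus $P_jGw_{j+1}$ is within $Ca^{-5}$ of $w_j$. With $w_0=0$ and $a$ large, we obtain
$$|Gw_j-w_{j-1}-w_{j+1}|\le a^{-4},\qquad1\le j\le m.\tag{11}$$

**Step 4: admissibility and the gap.** The vector $x^\circ=a^{-1/2}\sum_{j=1}^m\rho^jw_j$ has $|x^\circ|^2\le1/2$. By (11), $|Hx^\circ-b|\le2e^{-a}+a^{-7/2}$. Since $H\succeq\frac12a^{-2}I$, the minimizer $H^{-1}b$ lies in the unit ball. Hence $\varphi$ is admissible.

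Let $z=\sum_{j=1}^{2n-1}\min\{j,2n-j\}\,w_j$. Then $|z|^2\le n^3$, and by (11),
$$\big|(2I-G)z-(2w_n-w_{2n})\big|\le a^{-2}.$$
Both $w_n$ and $w_{2n}$ are orthogonal to $V_{N+1}$, which contains $\hat x$. Therefore
$$|\langle\hat x,Hz\rangle|\le6a^{-2}n^{3/2}\le\tfrac12a^{-1/2},\qquad\langle b,z\rangle=a^{-1/2},\qquad z^\top Hz\le3n .$$
Minimizing the quadratic along the line $\hat x+\mathbb Rz$ gives
$$\varphi(\hat x)-\min\varphi\ge\frac{\langle H\hat x-b,z\rangle^2}{2z^\top Hz}\ge\frac1{24an}\ge cN^{-2}.$$
This is (7) for $\nu=2$. ∎
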